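# The critical sparsity level for collapse of tail-adaptive shrinkage in normal means with unknown variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Zhao, Pati and Mallick observed that the fully Bayesian Horseshoe estimator can collapse to zero under moderate sparsity, and proposed to learn a heavier tail as a remedy. We determine how far this remedy can go in the normal means model with unknown variance, bounded means and a positive limiting proportion $s$ of signals. For local scales of Pareto type with shape $\xi>1/4$ and a fixed hyperprior, there is an explicit critical level $s_c(\xi)$. Below it the posterior mean never collapses. Above it, the posterior mean collapses on signals of equal magnitude below a critical magnitude, and not above that magnitude. For the Horseshoe, $s_c\approx0.174$. The level is strictly decreasing in $\xi$, so heavier tails collapse earlier, and a prior that learns $\xi$ has the critical level of its lightest tail. We also find the exact set of equal-magnitude signals on which all global-local priors collapse. It is nonempty precisely when $s>1/3$. Finally, above $s_c$ the collapsed state traps standard Gibbs samplers for exponentially many steps, whatever the common magnitude of the signals.

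## 1. Introduction

Continuous shrinkage priors are usually applied with both the noise level and the amount of shrinkage learned from the data. We study this practice in the normal means model

$$
y_i=\beta_i+\sigma\epsilon_i,\qquad \epsilon_i\overset{iid}{\sim}\mathcal N(0,1),\qquad i=1,\dots,n, \tag{1}
$$

with $\sigma$ unknown. If $q$ of the means are nonzero, the sparsity level is $s=q/n$. Our interest is in the moderately sparse regime, where $s$ stays positive as $n\to\infty$.

Lee, Zhao, Pati and Mallick [9] reported that the fully Bayesian Horseshoe estimator [5] can be numerically zero although signals are present. They observed this *collapsing behavior* in model (1) and in regression, and attributed it to the fixed tail-index of the Horseshoe. Their global-local-tail priors learn a shape parameter $\xi$, with the aim of making the tail heavier as $s$ grows. Their contraction theorems assume known $\sigma$, deterministic hyperparameters and $q=o(n)$. They leave open when an exact posterior collapses, and how much a learned tail can do about it.

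Related theory also concerns $q=o(n)$. Contraction rates for the Horseshoe with known variance are given in [15, 16], and Song [13] showed that very heavy tails give nearly the minimax constant. Unknown variances are treated by Bandyopadhyay and Ghosh [3] with a tuned global scale, and by Wakayama [17] with a learned global scale and a polynomially small proportion of signals. Moran, Ročková and George [12] showed that conjugate priors can underestimate the variance, whereas collapse involves overestimating it. Collapse of the empirical Bayes global scale is discussed in [16, 18]. Aguilar et al. [2] show, for a different prior, that the posterior mean given the global scale vanishes with that scale. We know of no earlier theorem locating the collapse of the fully Bayesian Horseshoe.

In this paper we establish the following for bounded means. A signal is called *flat* if its nonzero means have a common magnitude.

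- (i) For Pareto-type local scales with shapes bounded away from $1/4$ from above and a fixed hyperprior, collapse is possible above an explicit level $s_c$ and impossible below it. The level depends only on the lightest tail that the hyperprior allows, and decreases as that tail gets heavier.
- (ii) No hyperprior that gives strong shrinkage more than exponentially small mass raises this level, even if it depends on $n$. Every flat signal is lost once all the allowed tails are heavy enough.
- (iii) The supremum of the sparsity levels that a global-local prior can protect against collapse is $1/3$. It is approached by making the tail lighter than that of the Horseshoe.
- (iv) For the priors in (i) and flat signals above $s_c$, the collapsed state remains a trap for standard samplers even when the signals are strong enough to prevent collapse of the exact posterior.

The proofs use several classical ideas. These are posterior concentration under misspecification [4], compactification of mixing distributions [8], Lindsay's gradient function [11], differentiation along the heat flow as in de Bruijn's identity [14], and the bottleneck bound for Markov chains [10]. The number $1/3$ is the one at which a symmetric three-point law has all even moments dominated by Gaussian ones, a fact familiar from Achlioptas [1].

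Section 2 describes the priors and defines $s_c$. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Fixed and varying tail rules

### 2.1. Signals and collapsing behavior

The estimators below are scale equivariant, so we let the true noise variance be one. Throughout, the true means satisfy $\sup_{n,i}|\beta_{0i}|<\infty$, and the empirical law of the $|\beta_{0i}|$ converges weakly to the law of $|\Theta|$, where $\Theta$ is symmetric. We write

$$
s=\mathbb P(\Theta\neq0),\qquad \rho=\mathbb E\Theta^2,
$$

and assume $\rho>0$. Note that $s\le\liminf q/n$. The signal is *flat with magnitude $a$* if $0<s<1$ and $|\Theta|\in\{0,a\}$. In that case $\rho=sa^2$.

Let $T(\mathbf y)=\mathbb E[\boldsymbol\beta\mid\mathbf y]$. We abbreviate "with probability tending to one" to w.h.p.

**Definition 2.1.** The estimator *collapses* if $\|T(\mathbf y)\|_2^2/n\to0$ in probability. It *survives* if $\|T(\mathbf y)\|_2^2\ge cn$ w.h.p. for some $c>0$.

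Since $\|\boldsymbol\beta_0\|_2^2/n\to\rho$, a collapsing estimator asymptotically misses all of the signal.

### 2.2. Global-local-tail shrinkage priors

All our priors have the form

$$
\beta_i\mid\lambda_i,\sigma\sim\mathcal N(0,\lambda_i^2\sigma^2),\qquad
\lambda_i\mid F\overset{iid}{\sim}F,\qquad F\sim\Pi_n,\qquad \pi(\sigma)\propto1/\sigma, \tag{2}
$$

where $\Pi_n$ is a probability on laws on $[0,\infty)$. Write $\bar F(x)=F((x,\infty])$.

In the global-local-tail formulation of [9], $F=F_{\tau,\xi}$ is the law of $\tau\lambda$ with $\lambda\sim F_\xi$, and $(\tau,\xi)$ has a hyperprior. A fixed tail rule corresponds to constant $\xi$. Our sharp results use two conditions.

**(C1)** Each $F_\xi$ is a continuous law on $(0,\infty)$, the function $x^{1/\xi}\bar F_\xi(x)$ is nondecreasing and bounded, and $\int\lambda^{-1}\,dF_\xi=\infty$.

**(C2)** The hyperprior is proper and free of $n$. Given $\xi$, the scale $\tau$ has a positive density on $(0,\infty)$. The lightest shape $\xi_0=\operatorname{ess\,inf}\xi$ exceeds $1/4$.

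Condition (C1) holds if $F_\xi$ has a density $f$ with $f(0+)>0$ and $x^{1+1/\xi}f(x)$ nondecreasing and bounded. This covers the generalized Pareto laws and the half-$t$ laws with $1/\xi$ degrees of freedom. In particular it covers the Horseshoe, for which $\xi=1$. The range of $\xi$ may be unbounded.

For the lower bounds, $\Pi_n$ may depend on $n$ and need not be parametric. We ask that it not rule out strong shrinkage.

**(C3)** For every $t>0$, $\ n^{-1}\log\Pi_n\{F:\bar F(t)\le t\}\to0$.

Call a set of laws on $[0,\infty]$ a *cone* if it is weakly closed, contains $\delta_0$, and is invariant under rescaling. A cone is *regular* if it contains no law $\delta_x$ with $0<x<\infty$. Constant local scales are excluded because their effect cannot be distinguished from noise. The closure of the rescalings of one nondegenerate law on $(0,\infty)$ is a regular cone. So is

$$
\mathcal P_\xi=\{F:\ x^{1/\xi}\bar F(x)\text{ is nondecreasing on }(0,\infty)\}.
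$$

Under (C1), $\mathcal P_\xi$ contains every $F_{\tau,\xi'}$ with $\xi'\ge\xi$, and all mixtures of these laws.

The specific GLT prior of [9] has $\xi>1/2$ and $\mathbb E[\tau\mid\xi]=\xi/n$. With its log-normal hyperparameters held fixed, it is carried by $\mathcal P_{1/2}$ and satisfies (C3). It does not satisfy (C2).

### 2.3. The critical sparsity level

For $\xi>1/4$ put $h=1/(2\xi)\in(0,2)$, and define

$$
w_j(\xi)=\frac{h\,\Gamma(j-h)}{\Gamma(2-h)\,j!}\quad(j\ge2),\qquad
K_\xi(s)=\sum_{j\ge2}w_j(\xi)\,\frac{s^{1-j}}{(2j-1)!!}. \tag{3}
$$

The weights sum to one. A standardized flat signal has $2j$-th moment $s^{1-j}$, and a standard normal variable has $2j$-th moment $(2j-1)!!$. Thus $K_\xi$ is an average of moment ratios, and a heavier tail moves the weight to higher moments.

**Proposition 2.2.** *For $\xi>1/4$, the equation $K_\xi(s)=1$ has a unique root $s_c(\xi)$, and $K_\xi(s)>1$ exactly when $s<s_c(\xi)$. Moreover:*

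*(a) $s_c$ is continuous and strictly decreasing;*

*(b) $1/(12\xi)<s_c(\xi)<1/3$, so that $s_c(\xi)\to1/3$ as $\xi\downarrow1/4$;*

*(c) $s_c(\xi)\sim1/(2\log\xi)$ as $\xi\to\infty$.*

For the Horseshoe the equation reduces to $\int_0^1(1-u)e^{u^2/(2s)}du=1$. Table 1 gives some rounded values.

**Table 1.** Critical sparsity levels.

| Shape $\xi$ | $1/3$ | $1/2$ | $1$ (Horseshoe) | $2$ |
|---|---|---|---|---|
| $s_c(\xi)$ | 0.286 | 0.234 | 0.174 | 0.135 |

## 3. Collapsing behavior of the posterior

### 3.1. A sharp threshold

**Theorem 3.1 (Critical sparsity).** *Assume (C1) and (C2).*

*(a) If $s<s_c(\xi_0)$, the estimator survives, whatever the magnitudes of the bounded signals.*

*(b) If $s_c(\xi_0)<s<1$, there is $a_c\in(0,\infty)$, depending on $s$ and the prior, with the following property. On flat signals of magnitude $a$, the estimator collapses if $a<a_c$ and survives if $a>a_c$.*

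*(c) In the collapsing case of (b), suppose that $\tau$ is half-Cauchy and independent of $\xi$. Then $\|T(\mathbf y)\|_2\to0$ in probability.*

Part (c) applies to the usual Horseshoe. No normalization is needed: the entire estimated vector tends to zero, while $\|\boldsymbol\beta_0\|_2$ grows like $\sqrt n$.

Collapse under moderate sparsity is therefore a property of the exact Horseshoe posterior. However, making heavier tails available leaves the critical level unchanged, and imposing them lowers it.

### 3.2. A lower bound for arbitrary hyperpriors

Next we show that a different way of learning the tail does not move the threshold upward.

**Theorem 3.2 (Limit of tail adaptation).** *Let $\xi>1/4$ and $s_c(\xi)<s<1$. There is $a_*(s,\xi)>0$ such that, on flat signals of magnitude $a<a_*(s,\xi)$, the estimator collapses for every sequence $\Pi_n$ that is carried by $\mathcal P_\xi$ and satisfies (C3). For each fixed $s\in(0,1)$, $a_*(s,\xi)\to\infty$ as $\xi\to\infty$.*

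In particular, under (C3), generalized Pareto priors with the restriction $\xi>1/2$ of [9] cannot protect any sparsity level above $s_c(1/2)\approx0.234$. The same analysis limits the tail that the posterior selects.

**Corollary 3.3.** *Assume (C1) and (C2), and let $\xi_1>\xi_0$ and $s_c(\xi_1)<s<s_c(\xi_0)$. On flat signals of magnitude $a<a_*(s,\xi_1)$, the posterior probability of $\{\xi\ge\xi_1\}$ tends to zero in probability.*

For weak signals, a larger $s$ thus gives a smaller upper bound on the learned shape. This is opposite to the direction sought in [9].

### 3.3. A lower bound for arbitrary local-scale densities

We now drop all tail assumptions. In the next theorem, a *global-local prior* has a fixed local-scale density and a fixed positive density for the global scale.

**Theorem 3.4 (The barrier at one third).** *Consider a flat signal and the inequality*

$$
\sqrt{1+sa^2}\,\bigl(1-s+se^{-a^2/2}\bigr)\le1. \tag{4}
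$$

*(a) If (4) holds, the estimator collapses for every sequence $\Pi_n$ that is carried by a fixed regular cone and satisfies (C3). This includes every global-local prior.*

*(b) If (4) fails, the estimator survives for some global-local prior.*

*(c) If $s\le1/3$, no $a>0$ satisfies (4). If $1/3<s<1$, the solutions form a nonempty interval $(0,\bar a(s)]$.*

For example, (4) holds for $s=1/2$ and $a=2$. There every global-local estimator has squared error $(2+o_P(1))n$, twice that of the raw observations. Conversely, for any $s<1/3$, a generalized Pareto prior with $1/4<\xi\le1/(12s)$ survives on all bounded signals, by Theorem 3.1 and Proposition 2.2.

### 3.4. Strong signals and posterior computation

For flat signals with $s>s_c(\xi_0)$, the collapsed state is a local maximum of the limiting likelihood at every magnitude $a$. This affects computation.

Call a Markov chain *standard* if each of its steps preserves the posterior and leaves unchanged either $(\tau,\xi)$ or the ordering of $\lambda_1,\dots,\lambda_n$. Auxiliary variables are allowed. This covers Gibbs, slice and Metropolis schemes that update $\tau$ given the $\lambda_i$ or given the $\lambda_i/\tau$. It also covers block updates of $(\tau,\sigma,\boldsymbol\beta)$ given the $\lambda_i/\tau$, as in the exact sampler of [7].

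**Theorem 3.5 (The collapsed state is a trap).** *Assume (C1) and (C2), and consider a flat signal with $s>s_c(\xi_0)$ and any $a>0$. There are $\delta,c>0$ such that $\mathcal C=\{\bar F_{\tau,\xi}(1)\le\delta\}$ has the following properties.*

*(a) The estimator $\mathbb E[\boldsymbol\beta\mid\mathbf y,\mathcal C]$ collapses.*

*(b) W.h.p., every standard chain started from the posterior conditioned on $\mathcal C$ leaves $\mathcal C$ within $N$ steps with probability at most $(N+1)e^{-cn}$, for all $N$.*

*(c) If $a>a_c$, then w.h.p. $\mathcal C$ has posterior probability at most $e^{-cn}$. Hence the worst-case mixing time of every standard chain is at least exponential in $n$.*

## 4. Discussion

Collapse occurs when the posterior absorbs the signals into the noise variance. The only evidence against that explanation is the non-Gaussian shape of the data. A heavy-tailed prior looks for this evidence in high moments, where bounded signals resemble a light-tailed law. This is why heavier tails collapse earlier, although they are beneficial when $q=o(n)$ and $\sigma$ is known [13].

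The results are asymptotic and concern model (1). They do not explain the collapses reported in [9] for the prostate data or for random-design regression near $s=0.03$. For the $n$-dependent GLT hyperprior we prove collapse, but not a matching survival statement. Survival is itself weaker than a risk bound. We have no closed form for $a_c$, and we do not treat the boundary cases $s=s_c$ and $a=a_c$.

## Appendix

### A.1. Outline of the proofs

Lemma A.1 reduces the problem to maximizing an expected log-likelihood. Lemmas A.2–A.5 decide whether the Gaussian fit is a local maximum, and show that above the threshold it is the global maximum for weak signals. Lemma A.6 gives monotonicity in the signal strength.

The letters $c,C$ denote positive constants that may change between lines. We use the following notation and facts.

**(i) Law of large numbers.** Let $Y=\Theta+\epsilon$, with $\epsilon$ an independent standard normal variable, and put $B=\Theta/\sqrt\rho$ and $v_*=1+\rho$. Suppose $f$ is even and $|f(y)|\le C(1+\log^2|y|)e^{y^2/(2v)}$ for some $v>1$. Then

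$$
n^{-1}\sum_i f(y_i)\to\mathbb Ef(Y)\quad\text{in probability}.
$$

Indeed, the summands are independent and uniformly integrable, and $\beta\mapsto\mathbb Ef(\beta+\epsilon)$ is continuous. By bracketing, the convergence is uniform over a family that is continuous in a compact parameter and has such an envelope.

**(ii) Scale mixtures.** Let $\phi_v$ be the $\mathcal N(0,v)$ density, with $\phi_0(y)=\phi_\infty(y)=0$ for $y\ne0$. For a law $Q$ on $[0,\infty]$ define

$$
m_Q=\int\phi_v\,Q(dv),\qquad L(Q)=\mathbb E\log m_Q(Y),\qquad L_n(Q)=\frac1n\sum_i\log m_Q(y_i).
$$

For $y\ne0$, $m_Q(y)$ is continuous in $Q$ and at most $1/|y|$. The unique best point mass is $Q_*=\delta_{v_*}$, with value $L_*=-\frac12\log(2\pi ev_*)$.

Let $Q_{\sigma,F}$ be the law of $V=\sigma^2(1+\lambda^2)$ for $\lambda\sim F$, and let $m_{\sigma,F}$ be its mixture density. For $F$ on $[0,\infty)$,

$$
\int_0^\infty m_{\sigma,F}(y)\,\frac{d\sigma}{\sigma}=\frac1{2|y|}. \tag{A1}
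$$

Hence the posterior is almost surely proper. We write $Z_n(S)$ for the unnormalized posterior mass of an event $S$, and $Z_n$ for the total mass.

**(iii) Compactification.** For a cone $\mathcal F$, let $\mathcal Q(\mathcal F)$ be the set of laws of $\sigma^2+u^2$ with $\sigma\in[0,\infty]$ and $u\sim H\in\mathcal F$. Taking $u=\sigma\lambda$ shows that this compact set is the closure of $\{Q_{\sigma,F}:F\in\mathcal F\}$. It is invariant under $V\mapsto rV$ and $V\mapsto V+r$ for $r>0$. If $\mathcal F$ is regular, then

$$
Q\to Q_*\quad\Longrightarrow\quad(\sigma,H)\to(\sqrt{v_*},\delta_0), \tag{A2}
$$

because every limit point of $H$ must be a point mass in $[0,\infty)$.

**(iv) Posterior mean.** With $b=\lambda^2/(1+\lambda^2)$, we have $T_i=y_i\,\mathbb E[b_i\mid\mathbf y]$ and

$$
\mathbb E[b_i\mid\mathbf y,\sigma,F]=\frac{\int b\sqrt{1-b}\,e^{by_i^2/(2\sigma^2)}\,dF}{\int\sqrt{1-b}\,e^{by_i^2/(2\sigma^2)}\,dF}. \tag{A3}
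$$

The denominator equals $m_{\sigma,F}(y_i)/\phi_{\sigma^2}(y_i)$.

**(v) Truncated moments.** Let $\xi>1/4$ and $h=1/(2\xi)$, and fix $\gamma\in(1/2,1]$ with $\gamma h<1$. Suppose that $\sqrt X$ has its law in $\mathcal P_\xi$. Put $\nu=\mathbb P(X>1)$ and $\omega=\mathbb E(X\wedge1)$. For $x\le1$ we have $\mathbb P(X>x)\le\min(1,\nu x^{-h})$. Integration gives

$$
\omega^2\le\mathbb E(X\wedge1)^2\le C\nu,\qquad \omega\le C\nu^\gamma. \tag{A4}
$$

When $X=\lambda^2$ with $\lambda\sim F$, we write $\nu_F$ and $\omega_F$.

### A.2. Proofs of the lemmas

**Lemma A.1.**

*(a) $L$ is upper semicontinuous. If $\mathcal K$ is closed and $M>\sup_{\mathcal K}L$, then $Z_n(Q_{\sigma,F}\in\mathcal K)\le e^{nM}$ w.h.p.*

*(b) Let $0<\sigma_0<\infty$ and $F_0\neq\delta_\infty$. Then $L(Q_{\sigma,F})$ is continuous at $(\sigma_0,F_0)$. If every neighborhood of $F_0$ has $\Pi_n$-mass $e^{-o(n)}$, then $Z_n(U)\ge e^{nM}$ w.h.p. for every neighborhood $U$ of $(\sigma_0,F_0)$ and every $M<L(Q_{\sigma_0,F_0})$.*

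*(c) Let $\Pi_n$ be carried by a regular cone and satisfy (C3). Suppose that $Q_*$ is the unique maximizer of $L$ on a closed set that contains $Q_{\sigma,F}$ for all $\sigma$ and $\Pi_n$-almost all $F$. Then the posterior mass outside any neighborhood of $(\sqrt{v_*},\delta_0)$ is exponentially small w.h.p., and the estimator collapses.*

*(d) Let $\Pi_n=\Pi$ be fixed, with support a cone $\mathcal F$. Then $n^{-1}\log Z_n\to\max_{\mathcal Q(\mathcal F)}L$ in probability. If this maximum exceeds $L_*$, the estimator survives.*

*Proof.* (a) Let $N_k$ be balls shrinking to $Q$. The functions $\max\{-k,\sup_{Q'\in N_k}\log m_{Q'}(y)\}$ decrease to $\log m_Q(y)$ and are at most $|\log|y||$. Their expectations therefore decrease to $L(Q)$, which gives upper semicontinuity.

Cover $\mathcal K$ by finitely many balls whose expectation is below $M$. Apply (i) to $y_2,\dots,y_n$, and use (A1) with $y_1$ to integrate out $\sigma$.

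(b) Near $(\sigma_0,F_0)$ we have $|\log m_{\sigma,F}(y)|\le C(1+y^2)$. Dominated convergence gives continuity. It also shows that $\mathbb E\inf\log m_{\sigma,F}(Y)>M$ when the infimum is over a small enough neighborhood. Now apply (i).

(c) Let $U$ be a neighborhood of $(\sqrt{v_*},\delta_0)$. By (A2), the laws $Q_{\sigma,F}$ with $F$ in the cone and $(\sigma,F)\notin U$ stay away from $Q_*$. The first claim follows from (a) and (b).

As $(\sigma,F)\to(\sqrt{v_*},\delta_0)$, the ratio (A3) tends to zero uniformly on $|y_i|\le M$. Since $|T_i|\le|y_i|$,

$$
\|T\|_2^2/n\le\mathbb E[Y^2;|Y|>M]+o_P(1).
$$

Let $M\to\infty$.

(d) By Fatou's lemma, a finite value of $L$ at $(0,H)$ is at most the lower limit of its values at $(\sigma,H)$ as $\sigma\downarrow0$. So the maximum equals the supremum over $0<\sigma<\infty$, and the first claim follows from (a) and (b).

Suppose $L_*<M<\max L$. On $[0,\infty]\times\mathcal F$ define the continuous function

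$$
G(\sigma,H)=\int\frac{u^2}{\sigma^2+u^2}\,\phi_{\sigma^2+u^2}(2)\,H(du),
$$

where the integrand is zero if $\sigma^2+u^2\in\{0,\infty\}$. If $G=0$, then $m_Q\le\phi_{\sigma^2}$ and hence $L\le L_*$. Thus $G\ge2c>0$ on the compact set $\{L\ge M\}$. By (a), the posterior probability of $\{G\le c\}$ tends to zero.

If $1\le|y_i|\le2$, then $m_Q(y_i)\le1$, so $\mathbb E[b_i\mid\mathbf y,\sigma,F]\ge G$. Hence w.h.p. $|T_i|\ge c/2$ for a positive fraction of the indices. ∎

For $\theta>0$ and $x>-1/\theta$ define

$$
d_\theta(x)=(1+\theta x)^{-1/2}\,\mathbb E\exp\Bigl\{\frac{B^2x}{2(1+\theta x)}\Bigr\}-1,\qquad d_\theta(\infty)=-1,
$$

and put $d=d_1$. Since $\mathbb EB^2=1$, we have $d(0)=d'(0)=0$. Also $|d'(x)|\le C\min(|x|,1)$ on $[-1/2,\infty)$, and $d'(x)=O(x^{-3/2})$ at infinity.

**Lemma A.2.**

*(a) If $\bar v=1+\theta\rho$, then for $0<v\le\infty$,*

$$
\mathbb E\bigl[\phi_v(Y)/\phi_{\bar v}(Y)\bigr]=1+d_\theta\bigl(\rho(v-\bar v)/\bar v^2\bigr). \tag{A5}
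$$

*(b) Let $\xi>1/4$ and $I_\xi=\int_0^\infty d'(x)x^{-h}dx$. If $s<s_c(\xi)$, then $I_\xi>0$. If the signal is flat and $s>s_c(\xi)$, then $I_\xi<0$.*

*(c) For a flat signal there is $x_0\ge0$ such that $d'>0$ on $(0,x_0)$ and $d'<0$ on $(x_0,\infty)$.*

*Proof.* (a) Use $\mathbb Ee^{tY^2/2}=(1-t)^{-1/2}\,\mathbb Ee^{t\Theta^2/\{2(1-t)\}}$ with $t=1/\bar v-1/v<1$.

(b) Put $b=x/(1+x)$. Expanding $\mathbb Ee^{bB^2/2}$ and $(1-b)^{-1/2}$ gives

$$
d(x)=\sqrt{1-b}\,\sum_{j\ge2}\frac{\mathbb EB^{2j}-(2j-1)!!}{2^jj!}\,b^j .
$$

Integration by parts gives $I_\xi=h\int_0^\infty d(x)x^{-1-h}dx$. Moreover,

$$
\int_0^\infty\sqrt{1-b}\,b^jx^{-1-h}dx=\frac{\Gamma(j-h)\Gamma(h+\frac12)}{\Gamma(j+\frac12)},\qquad
\Gamma(j+\tfrac12)=\frac{(2j-1)!!\sqrt\pi}{2^j}.
$$

Therefore

$$
I_\xi=\frac{\Gamma(h+\frac12)\Gamma(2-h)}{\sqrt\pi}\sum_{j\ge2}w_j(\xi)\Bigl\{\frac{\mathbb EB^{2j}}{(2j-1)!!}-1\Bigr\}.
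$$

Termwise integration is valid because the terms in braces are bounded. Hölder's inequality gives $\mathbb EB^{2j}\ge s^{1-j}$, with equality for flat signals. Now apply Proposition 2.2, whose proof does not use the lemmas.

(c) For a flat signal, $1+d(x)=D(b)$, where

$$
D(b)=\sqrt{1-b}\,\bigl(1-s+se^{b/(2s)}\bigr).
$$

Let $k(b)=2\sqrt{1-b}\,D'(b)$. Then

$$
k(b)=(1-s-b)e^{b/(2s)}-(1-s),\qquad k'(b)=\frac{1-3s-b}{2s}\,e^{b/(2s)}. \tag{A6}
$$

So $k$ increases up to $1-3s$ and then decreases. Since $k(0)=0$ and $k(1)<0$, the claim follows. ∎

**Lemma A.3.** *Assume (C1), $\xi>1/4$ and $s<s_c(\xi)$. If $\sigma^2=v_*$ and $F=F_{\tau,\xi}$, then $L(Q_{\sigma,F})>L_*$ for all small $\tau$.*

*Proof.* Put $R=m_{\sigma,F}(Y)/\phi_{v_*}(Y)$ and $p=\rho/v_*$. By (A5), (C1) and dominated convergence, as $\tau\to0$,

$$
\mathbb ER-1=\int d(p\lambda^2)\,dF=\int_0^\infty d'(x)\,\bar F_\xi\bigl(\sqrt{x/p}\,/\tau\bigr)\,dx=\{p^hI_\xi+o(1)\}\,\nu_F .
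$$

Let $W=Y^2/(2v_*)$, so that $\mathbb Ee^W<\infty$. We have $R=\int\sqrt{1-b}\,e^{bW}dF\ge1-\omega_F\ge1/2$. The inequality $e^{bW}\le1+bW+b^2e^W$ and (A4) give

$$
|R-1|\le\omega_F(1+W)+C\nu_Fe^W .
$$

On $[1/2,\infty)$ we have $R-1-\log R\le C\min\{(R-1)^2,|R-1|\}$. Hence

$$
\mathbb E(R-1-\log R)\le C\omega_F^2+C\nu_F\,\mathbb E\bigl[e^W\min(1,\nu_Fe^W)\bigr]=o(\nu_F),
$$

where we used $2\gamma>1$. Since $I_\xi>0$, it follows that $\mathbb E\log R>0$ for small $\tau$. ∎

For $0<r\le1/2$ write $\|g\|_r=\sup_{[-r,\infty]}|g|+\sup_{[-r,r]}(|g'|+|g''|)$.

**Lemma A.4.** *Let the signal be flat with $s>s_c(\xi)$. There are $\eta,c>0$, depending only on $(s,\xi,r)$, with the following property. If $g(0)=0$, $\|g-d\|_r\le\eta$, and $X$ is as in (v) with $\nu\le\eta$, then $\omega\le r$ and*

$$
\mathbb Eg(X-\omega)\le-c\nu .
$$

*Proof.* We first bound $\mathbb Ed(X)$. The function $\psi(x)=x^h\,\mathbb P(X>x)$ is nondecreasing, with $\psi(0)=0$ and $\psi(1)=\nu$. Since $I_\xi<0$, there is $x_1>\max(x_0,1)$ with $\int_0^{x_1}d'(x)x^{-h}dx\le0$. By Lemma A.2(c),

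$$
\mathbb Ed(X)=\int_0^\infty d'(x)x^{-h}\psi(x)\,dx
\le\psi(x_0)\int_0^{x_1}d'(x)x^{-h}dx+\nu\int_{x_1}^\infty d'(x)x^{-h}dx\le-2c\nu .
$$

By (A4), $\omega\le r$ for small $\eta$. The bound on $d'$ gives $|d(X-\omega)-d(X)|\le C\omega(X\wedge1+\omega)$. The expectation of the right side is at most $C\nu^{2\gamma}$.

Finally let $e=g-d$. Using Taylor's theorem when $X\le r$, and boundedness when $X>r$,

$$
\bigl|e(X-\omega)-e'(0)(X\wedge1-\omega)\bigr|\le C\eta\{(X\wedge1)^2+\omega^2\}.
$$

The linear term has mean zero, so $|\mathbb Ee(X-\omega)|\le C\eta\nu$. Altogether,

$$
\mathbb Eg(X-\omega)\le(-2c+C\eta^{2\gamma-1}+C\eta)\,\nu ,
$$

and it suffices to take $\eta$ small. ∎

**Lemma A.5.** *Let the signal be flat with $s>s_c(\xi)$.*

*(a) For every $a$, $Q_*$ is a strict local maximizer of $L$ on $\mathcal Q(\mathcal P_\xi)$.*

*(b) Let $\hat L_n=\max_vL_n(\delta_v)$. For every $a$, there are $c>0$ and a neighborhood $U$ of $(\sqrt{v_*},\delta_0)$ in $(0,\infty)\times\mathcal P_\xi$ such that, w.h.p., $L_n(Q_{\sigma,F})\le\hat L_n-c\nu_F$ on $U$.*

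*(c) For all small $a$, $Q_*$ is the unique maximizer of $L$ on $\mathcal Q(\mathcal P_\xi)$.*

*Proof.* Let $Q$ be the law of $V=\sigma^2+u^2$, with $u\sim H\in\mathcal P_\xi$. Put $X=\rho u^2/v_*^2$, let $\nu,\omega$ be as in (v), and set

$$
\bar v=\sigma^2+v_*^2\omega/\rho,\qquad\theta=(\bar v-1)/\rho .
$$

Then $V=\bar v+v_*^2(X-\omega)/\rho$. For $0<\sigma<\infty$ and $\theta>0$, the inequality $\log t\le t-1$ and (A5) give

$$
L(Q)\le L(\delta_{\bar v})+\mathbb Eg(X-\omega),\qquad g(x)=d_\theta(v_*^2x/\bar v^2).
$$

The ratio $v_*/\bar v$ lies between $1$ and $1/\theta$. Thus $\|g-d\|_{1/2}\to0$ as $\theta\to1$, uniformly in $\rho$. By Lemma A.4, there are $\eta_1,c>0$, free of $\rho$, such that

$$
|\theta-1|\le\eta_1,\quad\nu\le\eta_1\quad\Longrightarrow\quad L(Q)\le L(\delta_{\bar v})-c\nu . \tag{A7}
$$

The right side is below $L_*$ unless $\nu=0$ and $\bar v=v_*$. By (A4), that exception means $Q=Q_*$.

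• *Part (a).* If $Q\to Q_*$, then (A2) gives $\nu\to0$ and $\theta\to1$. Apply (A7).

• *Part (b).* Replace $g$ by

$$
g_n(x)=\frac1n\sum_i\frac{\phi_{\bar v+v_*^2x/\rho}(y_i)}{\phi_{\bar v}(y_i)}-1 .
$$

Restrict $\bar v$ to a small compact interval in $(1,\infty)$ around $v_*$, and take $r=\rho/(2v_*^2)$. The summands and their first two derivatives have an envelope as in (i). Hence $\|g_n-g\|_r\to0$ in probability, uniformly in $\bar v$.

Lemma A.4 now gives $L_n(Q)\le L_n(\delta_{\bar v})-c\nu$ on a fixed neighborhood, w.h.p. On that neighborhood $\nu\ge c\nu_F$, because $\bar F(x)\ge\min(1,x^{-1/\xi})\,\bar F(1)$.

• *Part (c).* Let $\rho\to0$, and let $Q$ be any maximizer. By (A7), it suffices to prove $\nu\to0$, $\sigma\to1$ and $\theta\to1$.

Let $f$ be the density of $Y$, and let $\mathrm{He}_k$ be the Hermite polynomials. We have

$$
\mathbb E\,\mathrm{He}_k(Y/\sqrt{v_*})=(\rho/v_*)^{k/2}\,\mathbb E\,\mathrm{He}_k(B),
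$$

which vanishes for $k=1,2,3$. Parseval's identity and Cramér's inequality $|\mathrm{He}_k(x)|\le C\sqrt{k!}\,e^{x^2/4}$ give $\chi^2(f\|\phi_{v_*})=O(\rho^4)$. By maximality,

$$
\int f\log(f/m_Q)\le\int f\log(f/\phi_{v_*})=O(\rho^4).
$$

Consequently the law of $\sqrt V\epsilon$ on $[-\infty,\infty]$ is within Hellinger distance $O(\rho^2)$ of $\mathcal N(0,v_*)$.

The event $\{|y|>\rho^{-1/2}\}$ has probability at least $\nu\,\mathbb P(|\epsilon|>1)$ under the first law, and $o(\rho^4)$ under the second. Hence $\nu=O(\rho^4)$. By (A4), $\omega=O(\rho^{4\gamma})=o(\rho^2)$, and so

$$
\mathbb E(u^2\wedge1)\le v_*^2\omega/\rho=\bar v-\sigma^2=o(\rho).
$$

Next compare the expectations of $\cos y$ under the two laws, with $\cos(\pm\infty)=0$. This gives

$$
e^{-\sigma^2/2}\,\mathbb Ee^{-u^2/2}=e^{-v_*/2}+O(\rho^2).
$$

Since $\mathbb Ee^{-u^2/2}=1-o(\rho)$, we get $\sigma^2=v_*+o(\rho)$. Thus $\bar v=v_*+o(\rho)$, which is $\theta\to1$. ∎

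**Lemma A.6.** *Fix a cone $\mathcal F$ and the law of $B$. If $L$ has a maximizer other than $Q_*$ on $\mathcal Q(\mathcal F)$ at $\rho=\rho_0$, then $\max_{\mathcal Q(\mathcal F)}L>L_*$ for every $\rho>\rho_0$.*

*Proof.* By scale invariance we may replace $Y$ by $Y_t=B+\sqrt t\,\epsilon$, where $t=1/\rho$. The gap $\max L-L_*$ is then

$$
\Delta(t)=\max_{Q\in\mathcal Q(\mathcal F)}\mathbb E\log m_Q(Y_t)+\tfrac12\log\{2\pi e(1+t)\}\ge0 .
$$

It is upper semicontinuous by Fatou's lemma and compactness.

Suppose that $Q\neq\delta_{1+t}$ is a maximizer at $t$. Put $\ell=\log m_Q$ and $\Phi(t')=\mathbb E\ell(Y_{t'})$. The function $\ell$ is smooth away from zero, and $-C(1+y^2)\le\ell(y)\le-\log|y|$. Hence $\Phi$ is differentiable. We perturb $Q$ in two ways.

• *Adding noise.* By Jensen's inequality, for $\varepsilon>0$,

$$
J_\varepsilon(y)=\log\mathbb E\,m_Q(y+\sqrt\varepsilon\,\epsilon)-\mathbb E\,\ell(y+\sqrt\varepsilon\,\epsilon)\ge0 .
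$$

For $y\ne0$, $J_\varepsilon(y)/\varepsilon\to\frac12(m_Q''/m_Q-\ell'')(y)=\frac12\ell'(y)^2$.

The law of $V+\varepsilon$ lies in $\mathcal Q(\mathcal F)$, and its mixture density is at least $\mathbb E\,m_Q(y+\sqrt\varepsilon\,\epsilon)$. Maximality therefore gives $\mathbb EJ_\varepsilon(Y_t)+\Phi(t+\varepsilon)\le\Phi(t)$. By Fatou's lemma,

$$
\Phi'(t)\le-\tfrac12\,\mathbb E\,\ell'(Y_t)^2 . \tag{A8}
$$

• *Rescaling.* For $r>1$, the density $r\,m_Q(ry)$ also comes from $\mathcal Q(\mathcal F)$. As the logarithm of a Laplace transform, $\ell$ is convex in $y^2$. Thus

$$
0\ge\log r+\mathbb E\{\ell(rY_t)-\ell(Y_t)\}\ge\log r+\tfrac12(r^2-1)\,\mathbb E[Y_t\ell'(Y_t)] .
$$

Letting $r\downarrow1$ gives $\mathbb E[-Y_t\ell'(Y_t)]\ge1$. By the Cauchy–Schwarz inequality, $\mathbb E\,\ell'(Y_t)^2\ge1/(1+t)$.

Equality would force $m_Q=w\phi_{1+t}$ for some $w\le1$. Maximality would then give $w=1$ and $Q=\delta_{1+t}$. So the inequality is strict, and (A8) yields $\Phi'(t)<-1/\{2(1+t)\}$.

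• *Conclusion.* Whenever there is a maximizer other than $\delta_{1+t}$, we have shown that $\Delta(t')>\Delta(t)$ for all $t'<t$ close to $t$. Let $t_1<t_0=1/\rho_0$. The maximum of $\Delta$ on $[t_1,t_0]$ is attained, and it is positive by the statement just proved, applied at $t_0$. By the same statement it can be attained only at $t_1$. Hence $\Delta(t_1)>0$. ∎

### A.3. Proofs of the main results

**Proof of Proposition 2.2.** Put $t_j=\Gamma(j-h)/(j-1)!$. Then $t_j-t_{j+1}=h\Gamma(j-h)/j!$ and $t_j\to0$, so the weights sum to one.

Let $r_j=s^{1-j}/(2j-1)!!$. These numbers are bounded in $j$, locally uniformly in $s$. By Scheffé's lemma, $K_\xi(s)$ is jointly continuous. It is strictly decreasing in $s$, and $K_\xi(s)>w_2r_2=1/(12\xi s)$. At $s=1/3$ we have $r_2=1$ and $r_j<1$ for $j>2$, so $K_\xi(1/3)<1$. This proves existence, uniqueness, continuity and (b).

Take $s=s_c(\xi)$. The ratio $r_{j+1}/r_j=1/\{s(2j+1)\}$ decreases to zero, and $r_2>1$. Hence there is $j_0$ with $r_j>1$ for $2\le j\le j_0$ and $r_j\le1$ afterwards. For $\xi'>\xi$, the ratio $u_j=w_j(\xi')/w_j(\xi)$ is strictly increasing in $j$. Therefore

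$$
K_{\xi'}(s)-1=\sum_{j\ge2}w_j(\xi)(u_j-u_{j_0})(r_j-1)<0,
$$

which completes (a).

For (c), let $x=1/(2s)$ and $h\le1$. Then $h/\{j(j-1)\}\le w_j\le h$ and $x^{j-1}/j!\le r_j\le x^{j-1}/(j-1)!$. Thus

$$
h\sum_{j\ge2}\frac{x^{j-1}}{(j+2)!}\le K_\xi(s)\le he^x .
$$

The sum on the left is asymptotic to $e^x/x^3$. At the root we therefore have $x\sim\log(1/h)$ as $h\to0$. ∎

For flat signals of sparsity $s$ and a cone $\mathcal F$, let $a(\mathcal F)\in[0,\infty]$ be the supremum of the magnitudes at which $Q_*$ is the unique maximizer on $\mathcal Q(\mathcal F)$. By Lemma A.6,

$$
Q_*\text{ is the unique maximizer if }a<a(\mathcal F),\qquad \max L>L_*\text{ if }a>a(\mathcal F). \tag{A9}
$$

**Proof of Theorem 3.1.** Let $\mathcal F$ be the support of the prior $\Pi$ on $F$. By (C2), rescaling $F$ turns $\Pi$ into an equivalent measure. Hence $\mathcal F$ is a cone, and for almost every $\xi$ it contains $F_{\tau,\xi}$ for all $\tau$. By (C1), $\mathcal F\subset\mathcal P_{\xi_0}$. Condition (C3) holds because $\delta_0\in\mathcal F$.

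• *Part (a).* By continuity of $s_c$, one of these values of $\xi$ satisfies $s<s_c(\xi)$. Apply Lemmas A.3 and A.1(d).

• *Part (b).* Put $a_c=a(\mathcal F)$. By (A9) and Lemma A.1(c)–(d), it remains to show that $0<a_c<\infty$. Lemma A.5(c) gives $a_c>0$.

For finiteness, take $\sigma=0$ and $H=F_{1,\xi}\in\mathcal F$. By (C1), $m_Q(y)\to\infty$ as $y\to0$, while $\log m_Q(y)\ge-C(1+y^2)$. Since $\mathbb P(B=0)>0$, Fatou's lemma gives $\mathbb E\log m_Q(Y_t)\to\infty$ as $t\to0$. Thus $\Delta(t)>0$ for small $t$, and $a_c<\infty$.

• *Part (c).* For some $M$, the bound $\nu_{F_{\tau,\xi}}\le M\tau^{1/M}$ holds for all $\tau\le1$ on a set of $\xi$ of positive probability. With (A4), this gives $\Pi(\omega_F\le1/n)\ge n^{-C}$.

Let $\hat\sigma^2=n^{-1}\sum_i y_i^2$. Integrate over $\omega_F\le1/n$ and $|\sigma/\hat\sigma-1|\le1/n$, using $m_{\sigma,F}\ge(1-\omega_F)\phi_{\sigma^2}$. This gives $Z_n\ge n^{-C}e^{n\hat L_n}$.

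Shrink the neighborhood $U$ of Lemma A.5(b) so that $1<v_1\le\sigma^2\le2v_*$ on it. By that lemma and Lemma A.1(c), for large $C'$ the set $U\cap\{\nu_F\le C'\log n/n\}$ has posterior probability at least $1-n^{-2}$ w.h.p.

On this set, the inequality $e^{bw}\le1+be^w$ for $w\ge0$ and (A4) bound (A3) by $C\nu_F^\gamma+C\nu_Fe^{y_i^2/(2v_1)}$. Choose $1<p<\min(2,v_1)$. Then, w.h.p.,

$$
\|T\|_2\le C\Bigl(\frac{\log n}{n}\Bigr)^{\gamma}\|\mathbf y\|_2+C\,\frac{\log n}{n}\Bigl(\sum_i|y_i|^pe^{py_i^2/(2v_1)}\Bigr)^{1/p}.
$$

The two norms are $O_P(n^{1/2})$ and $O_P(n^{1/p})$. Since $\gamma>1/2$ and $p>1$, the bound tends to zero in probability. ∎

**Proof of Theorem 3.2.** Put $a_*(s,\xi)=a(\mathcal P_\xi)$, which is positive by Lemma A.5(c). Collapse follows from (A9) and Lemma A.1(c).

Suppose that $a_*(s,\xi_k)<a$ for a fixed $a$ and a sequence $\xi_k\uparrow\infty$, with $s>s_c(\xi_1)$. At magnitude $a$ there are $Q_k\in\mathcal Q(\mathcal P_{\xi_k})$ with $L(Q_k)>L_*$. Along a subsequence their parameters converge to some $(\sigma,H)$ with $H\in\bigcap_k\mathcal P_{\xi_k}$.

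Then $\bar H$ is constant on $(0,\infty)$, so the limiting mixture density is $H(\{0\})\phi_{\sigma^2}$. Upper semicontinuity forces the limit to be $Q_*$. This contradicts Lemma A.5(a) for $\mathcal P_{\xi_1}$. ∎

**Proof of Corollary 3.3.** On $\{\xi\ge\xi_1\}$, the law $Q_{\sigma,F}$ lies in $\mathcal Q(\mathcal P_{\xi_1})$, where $L\le L_*$. By the proof of Theorem 3.1(a), $\max_{\mathcal Q(\mathcal F)}L>L_*$. Apply Lemma A.1(a) and (d). ∎

**Proof of Theorem 3.4.** Take $\theta=1$ in (A5). Then $\mathbb E[\phi_v(Y)/\phi_{v_*}(Y)]=D(b)$, where $b$ increases over $(-\rho,1]$ as $v$ increases over $(0,\infty]$, and $b=0$ at $v=v_*$. Inequality (4) says that $D(-\rho)\le1$.

• *Part (c).* If $s\le1/3$, then (A6) gives $k<0$ on $(-\infty,0)$, so $D(-\rho)>D(0)=1$.

If $s>1/3$, then $k(1-3s)>0$ and $k(-\infty)<0$. Thus $k$ has exactly one negative zero $b_1$. The function $D$ strictly decreases from $+\infty$ on $(-\infty,b_1)$, strictly increases to $1$ on $(b_1,0)$, and strictly decreases on $(0,1)$. This proves (c).

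• *Part (a).* By this description, (4) implies $D<1$ on $(-\rho,1]\setminus\{0\}$. An atom of $Q$ at zero contributes nothing to $m_Q$. Hence, for every $Q\ne Q_*$,

$$
L(Q)-L_*\le\mathbb E\bigl[m_Q(Y)/\phi_{v_*}(Y)\bigr]-1<0 .
$$

Apply Lemma A.1(c).

• *Part (b).* If (4) fails, some $v_1\in(0,v_*)$ has $\mathbb E[\phi_{v_1}(Y)/\phi_{v_*}(Y)]>1$. This ratio of densities is bounded. Differentiating in $w$ at zero shows that $Q=(1-w)\delta_{v_*}+w\delta_{v_1}$ has $L(Q)>L_*$ for small $w>0$.

Write $Q=Q_{\sigma,F}$ with $\sigma^2=v_1/2$. By Lemma A.1(b), we may replace $F$ by a nearby law with a density and keep the strict inequality. Give that law a half-Cauchy global scale and apply Lemma A.1(d). ∎

**Proof of Theorem 3.5.**

• *Choice of $\delta$, and parts (a) and (c).* Let $\mathcal K_\delta$ be the closure of $\{Q_{\sigma,F}:\sigma>0,\ F\in\mathcal P_{\xi_0},\ \nu_F\le\delta\}$. By (A4), $\bigcap_{\delta>0}\mathcal K_\delta$ consists of point masses.

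By Lemma A.5(a), the set $\{Q\in\mathcal Q(\mathcal P_{\xi_0}):L(Q)\ge L_*,\ Q\ne Q_*\}$ is compact. It contains no point mass, so it misses $\mathcal K_\delta$ for some $\delta>0$. Fix such a $\delta$. Then $Q_*$ is the unique maximizer on $\mathcal K_\delta$.

Lemma A.1(c), applied to $\Pi(\cdot\mid\mathcal C)$, gives (a). Lemma A.1(a)–(b) give

$$
n^{-1}\log Z_n(\mathcal C)\to L_*\quad\text{in probability}. \tag{A10}
$$

Together with (A9) and Lemma A.1(d), this proves the bound in (c).

• *An event determined by the ordering.* Let $y_{(j)}$ and $V_{(j)}$ be the observation and the variance $\sigma^2(1+\lambda^2)$ belonging to the $j$-th smallest local scale. For $0<\eta\le1/2$ put $k_0=\lceil\eta n\rceil$ and

$$
\mathcal E=\Bigl\{\sum_{j\le k}y_{(j)}^2\ge(1-\eta)v_*(k-k_0)\ \text{ for all }k\le n\Bigr\}.
$$

We show that for small $\eta$, w.h.p.,

$$
Z_n(\mathcal C\,\triangle\,\mathcal E)\le e^{-cn}Z_n(\mathcal C). \tag{A11}
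$$

• *The set $\mathcal E\setminus\mathcal C$.* The numbers $1/V_{(j)}$ are nonincreasing. On $\mathcal E$, summation by parts gives

$$
\sum_j\frac{y_{(j)}^2}{V_{(j)}}\ge(1-\eta)v_*\sum_{j>k_0}\frac1{V_{(j)}} .
$$

Split $y_i^2=\eta y_i^2+(1-\eta)y_i^2$ and put $z=(1-\eta)\sqrt{v_*}$. We obtain

$$
\prod_i\phi_{V_i}(y_i)\le\prod_{j\le k_0}\frac1{\sqrt\eta\,|y_{(j)}|}\ \prod_{j>k_0}\phi_{V_{(j)}}(z).
$$

W.h.p., $\sum_i\log^2|y_i|\le Cn$. By the Cauchy–Schwarz inequality, the first product is then at most $e^{C\sqrt\eta\,n}$ for every ordering, with $C$ free of $\eta$. There are at most $e^{C\sqrt\eta\,n}$ choices for the set of the first $k_0$ indices. Given $(\sigma,F)$, the integral of the likelihood over $\mathcal E$ is therefore at most $e^{C\sqrt\eta\,n}\,m_{\sigma,F}(z)^{n-k_0}$.

Now $\sqrt{2\pi e}\,z\,\phi_v(z)\le1$, with equality only at $v=z^2$. By scale invariance and (A2), there is $c_0>0$, free of $z$, such that

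$$
\sqrt{2\pi e}\,z\,m_{\sigma,F}(z)\le e^{-c_0}\qquad\text{for all }\sigma>0,\ F\in\mathcal P_{\xi_0},\ \nu_F>\delta .
$$

Use (A1) on one factor $m_{\sigma,F}(z)$ and this bound on the others. The result is

$$
Z_n(\mathcal E\setminus\mathcal C)\le\exp\{n(L_*-c_0+C\sqrt\eta)\}.
$$

Fix $\eta$ with $C\sqrt\eta<c_0/2$.

• *The set $\mathcal C\setminus\mathcal E$.* Since $F$ is continuous, the ordering is uniform under the prior, given $(\sigma,F)$. Choose $M$ with $\mathbb E(Y^2\wedge M)>(1-\eta)v_*$. W.h.p. the average of the $y_i^2\wedge M$ satisfies the same inequality.

By Hoeffding's inequality [6], a sum of $k$ draws without replacement from numbers in $[0,M]$ falls at least $t$ below its mean with probability at most $e^{-2t^2/(kM^2)}$. Take $t=(1-\eta)v_*k_0$ and sum over $k$. The prior probability of $\mathcal E^c$ is then at most $e^{-4c_1n}$ for some $c_1>0$.

By the Cauchy–Schwarz inequality, the integral of the likelihood over $\mathcal E^c$, given $(\sigma,F)$, is at most

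$$
e^{-2c_1n}\prod_i\Bigl(\int\phi_v(y_i)^2\,Q_{\sigma,F}(dv)\Bigr)^{1/2}.
$$

The envelope argument of Lemma A.1(a) applies to these factors. It bounds their product by $e^{n(L_*+c_1)}$, w.h.p., uniformly on a small neighborhood $U$ of $(\sqrt{v_*},\delta_0)$. Thus $Z_n(U\setminus\mathcal E)\le Ce^{n(L_*-c_1)}$.

Lemma A.1(c) gives $Z_n(\mathcal C\setminus U)\le e^{-cn}Z_n(\mathcal C)$. Together with (A10), these bounds prove (A11).

• *Conclusion.* A step of a standard chain from $\mathcal C$ to its complement changes $(\tau,\xi)$. It therefore preserves the ordering, and hence membership in $\mathcal E$. So one of its two endpoints lies in $\mathcal C\,\triangle\,\mathcal E$.

Run the chain in stationarity, take a union bound over times $0,\dots,N$, and condition on starting in $\mathcal C$. By (A11), this gives (b). If $a>a_c$, the law after $N$ steps is then at total variation distance at least $1-(N+2)e^{-cn}$ from the posterior, which completes (c). ∎
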